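# Recurrence of random chains of discrete-time linear systems on connected Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the connected Lie groups and automorphisms for which a discrete-time linear system with independent, identically distributed, adapted inputs can be recurrent. Modulo the largest compact connected normal subgroup, the differential of the automorphism must have bounded positive powers, and its central subgroup must have at most quadratic growth. Under these conditions, adapted inputs with finite second moment give recurrence exactly when they are centered. If a condition fails, then for every adapted input law the solution from almost every initial state tends to infinity almost surely. As a consequence, we decide when chains with random controls and random jumps, small for a right-invariant metric, accumulate on the whole chain control set of the identity.

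## 1. Introduction

Inside a chain control set one can travel between any two states, provided that small jumps are allowed and are chosen well. Jumps usually stand for noise, however, and noise is not chosen. This raises a question: if the controls and the jumps are drawn at random, does the resulting chain keep returning to the chain control set, or does it leave every compact set?

Chain control sets of linear systems have been described on vector spaces by Colonius, Santana and Viscovini [8], and on Lie groups with compact central subgroup by Da Silva [10]. Our question comes from the examples of Cavalheiro, Cossich and Santana [5] on the affine group $\mathrm{Aff}(2,\mathbb R)$, where the automorphism has eigenvalues $1$ and $d$. For $|d|<1$ their chain control set is an unbounded continuum of control sets, and only the jumps carry the state from one to another. For $d=-1$ the entire group is chain controllable. It turns out that random chains with symmetric jumps return almost surely in the first case and escape almost surely in the second.

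Random chains lead to the recursion $X_n=b_n\alpha(X_{n-1})$, where $\alpha$ is an automorphism and the $b_n$ are independent and identically distributed. For $\alpha=\mathrm{id}$ this is a random walk. The work of Guivarc'h, Keane and Roynette [15], completed by Baldi [2], shows that a connected Lie group carries a recurrent adapted random walk exactly when it has at most quadratic growth; see [16] for extensions. On $\mathbb R^n$, linear equations driven by white noise were treated in [13, 22]. Recent results on affine recursions in vector spaces include [1, 23], and contracting automorphisms appear in the study of concentration functions [17]. We know of no earlier criterion for an arbitrary automorphism of a connected Lie group.

We prove such a criterion. After dividing by the largest compact connected normal subgroup, it consists of two conditions: the differential of $\alpha$ has bounded positive powers, and the central subgroup of $\alpha$ has at most quadratic growth. If one of them fails, every adapted (that is, nondegenerate) input law sends almost every initial state to infinity, with no assumption on moments or densities. For spread out laws this holds for every initial state (Theorem 10). If both hold, an adapted law with finite second moment gives recurrence if and only if it is centered (Theorem 13). The theorem on random walks is an ingredient of the proof. The answer differs from it in both directions: groups of exponential growth can carry recurrent systems, and an inner automorphism can destroy recurrence on the motion group of the plane.

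Section 2 fixes the definitions and collects the known results that we use. Sections 3 and 4 treat transience and recurrence. Section 5 applies them to chain control sets and to the affine group.

## 2. Preliminaries

Let $G$ be a connected Lie group with identity $e$ and Lie algebra $\mathfrak g$, and let $U\subset\mathbb R^m$ be a compact convex neighborhood of $0$. Following [7], a discrete-time linear system on $G$ is
$$\Sigma:\quad x_{k+1}=f_{u_k}(x_k),\qquad f_u(x)=f_u(e)\,\alpha(x),\qquad u_k\in U,$$
where $\alpha=f_0$ is an automorphism and $u\mapsto f_u(e)$ is continuous. Its solutions are denoted by $\varphi(k,x,u)$.

**Definition 1.** Given a metric, an $(\varepsilon,k)$-chain from $x$ to $y$ consists of points $x=x_0,\dots,x_n=y$ with $n\ge1$, control sequences $u_i$ and times $k_i\ge k$ such that $\operatorname{dist}(\varphi(k_i,x_i,u_i),x_{i+1})<\varepsilon$. A *chain control set* is a nonempty set $E$ that is maximal with the following properties:

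1. through each point of $E$ passes a solution that stays in $E$ for all integer times;
2. for all $x,y\in E$ and all $\varepsilon,k$, there is an $(\varepsilon,k)$-chain from $x$ to $y$.

Now let $b_1,b_2,\dots$ be independent random elements of $G$ with law $\mu$, and consider
$$\Sigma_\mu:\quad X_n=b_n\alpha(X_{n-1}).$$
The solution starting at $x$ is
$$X_n^x=W_n\alpha^n(x),\qquad W_n=b_n\alpha(b_{n-1})\cdots\alpha^{n-1}(b_1).\tag{1}$$

Let $\widehat G=G\rtimes\langle t\rangle$, where $t$ has infinite order and $tgt^{-1}=\alpha(g)$. The element $gt^k$ has *degree* $k$ and acts on $G$ by $x\mapsto g\alpha^k(x)$. We write $\widehat\mu$ for the law of $b_1t$.

**Definition 2.** The law $\mu$ is:

1. *adapted* if the support of $\widehat\mu$ generates a dense subgroup of $\widehat G$;
2. *spread out* if the law of some $W_k$ is not singular with respect to Haar measure;
3. *of finite second moment* if the word length of $b_1$, relative to a compact neighborhood of $e$, is square integrable;
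4. *centered* if $\int\chi\,d\mu=0$ for every continuous homomorphism $\chi:G\to\mathbb R$ with $\chi\circ\alpha=\chi$.

Every absolutely continuous law is adapted, by Steinhaus' theorem. If $e\in\operatorname{supp}\mu$, then $\mu$ is adapted exactly when its support lies in no proper closed subgroup $H$ with $\alpha(H)=H$.

**Definition 3.** A sequence in $G$ *escapes* if it has no accumulation point. The system $\Sigma_\mu$ is *recurrent* if, for every $x$, almost surely $(X_n^x)$ does not escape. It is *transient* if, for Haar almost every $x$, almost surely $(X_n^x)$ escapes.

If $H$ is a closed normal subgroup with $\alpha(H)=H$, then $\Sigma_\mu$ projects to a system on $G/H$, which inherits the properties in Definition 2. Transience on $G/H$ implies transience on $G$. When $H$ is compact, a sequence escapes if and only if its projection does.

A connected Lie group has *at most quadratic growth* if the Haar measure of $V^n$ is $O(n^2)$ for a compact neighborhood $V$ of the identity. We write $SE(2)$ for the group of orientation-preserving isometries of the plane.

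**Theorem 4** ([2, 15]; see also [16, Section 3]). *For a connected Lie group $L$, the following are equivalent.*

1. *There are a probability measure $\nu$ whose support generates a dense subgroup, and a compact set $C$, with $\sum_n\nu^{*n}(C)=\infty$.*
2. *$L$ has at most quadratic growth.*
3. *The quotient of $L$ by its largest compact normal subgroup is isomorphic to $\{e\}$, $\mathbb R$, $\mathbb R^2$ or $SE(2)$.*

An automorphism of $SE(2)$ preserves the translations and maps $SO(2)$ to a conjugate, so it is conjugation by a similarity $\sigma$ of the plane. If its eigenvalues have modulus one, $\sigma$ is an isometry. In that case the differential is semisimple exactly when $\sigma$ has a fixed point. Indeed, an isometry with a fixed point lies in a compact group, and otherwise $\sigma^2$ is a nonzero translation.

We also use Esseen's inequality [14]. For $R,\delta>0$ there is $c=c(r,R,\delta)$ such that every random vector $Y$ in $\mathbb R^r$ satisfies
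$$\sup_y\mathbb P(|Y-y|\le R)\le c\int_{|\xi|\le\delta}\big|\mathbb E\,e^{i\langle\xi,Y\rangle}\big|\,d\xi.\tag{2}$$
Below, $c$ denotes a positive constant that may change from line to line.

Let $\alpha_*$ be the differential of $\alpha$ at $e$. Grouping its generalized eigenspaces by modulus $>1$, $=1$ and $<1$ gives subalgebras $\mathfrak g^+,\mathfrak g^0,\mathfrak g^-$. The corresponding connected Lie subgroups $G^+,G^0,G^-$ are the unstable, central and stable subgroups.

Let $K$ be the largest compact connected normal subgroup of $G$, and $\mathfrak k$ its Lie algebra. Every automorphism preserves $K$. Our two conditions are:

- **(A)** The powers $\alpha_*^n$, $n\ge0$, are bounded on $\mathfrak g/\mathfrak k$.
- **(B)** The central subgroup of the automorphism induced on $G/K$ has at most quadratic growth.

The group $G/K$ has no nontrivial compact connected normal subgroup. We can therefore assume that $K$ is trivial when studying escape.

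**Proposition 5.** *Suppose that $K$ is trivial.*

1. *The nilradical $N$ of $G$ and the subgroups $G^\pm$ are closed, simply connected and nilpotent.*
2. *If $\mathfrak g^+=0$, then $G^-$ is normal and contained in $N$.*
3. *If (A) holds, then $G=G^-\rtimes G^0$, and $\alpha$ preserves a left-invariant Riemannian metric on $G^0$. Moreover, $\{\alpha^n(x):n\ge0\}$ is relatively compact for each $x\in G$.*

*Proof:* A connected nilpotent Lie group has a unique maximal compact subgroup. It is a torus, and the group is simply connected when this torus is trivial. The torus of the closed subgroup $N$ is normal in $G$, hence trivial.

The bracket of generalized eigenvectors for $\lambda$ and $\lambda'$ lies in the generalized eigenspace for $\lambda\lambda'$. Hence the closure $\overline{G^+}$ is nilpotent, and $\operatorname{Ad}(\overline{G^+})$ consists of unipotent maps. The maximal torus of $\overline{G^+}$ therefore has trivial adjoint action, so it is central in $G$, and thus trivial. Connected Lie subgroups of a simply connected nilpotent group are closed, so $G^+=\overline{G^+}$. The same argument applies to $G^-$. If $\mathfrak g^+=0$, the bracket rule makes $\mathfrak g^-$ a nilpotent ideal. This proves 1 and 2.

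Under (A) we have $\mathfrak g^+=0$, and $\alpha_*$ is orthogonal on $\mathfrak g^0$ for some inner product. This gives the invariant metric. The map $G^0\to G/G^-$ is a covering, and its kernel is discrete in $G^0$ and $\alpha$-invariant. Since $\alpha$ is an isometry fixing $e$, every element of the kernel has a finite orbit. That orbit also converges to $e$ in $G^-$, so the kernel is trivial. Thus $G=G^-\rtimes G^0$, and the last assertion follows by treating the two factors separately. ∎

## 3. Transience of $\Sigma_\mu$

We find four obstructions to recurrence, and then show that their absence implies (A) and (B). No moment assumption is made in this section. We begin with an eigenvalue of modulus greater than one.

**Proposition 6.** *If $K$ is trivial and $\mathfrak g^+\ne0$, then $\Sigma_\mu$ is transient for every $\mu$.*

*Proof:* Fix the inputs $(b_n)$, a point $x$ and a compact set $C$. Let $m^+$ be Haar measure on $G^+$, and put $\Delta=|\det\alpha_*|_{\mathfrak g^+}|>1$. If $y$ and $y'$ belong to
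$$F_n=\{y\in G^+:X_n^{xy}\in C\},$$
then (1) gives $\alpha^n(y^{-1}y')\in C^{-1}C\cap G^+$. This set is compact because $G^+$ is closed. Therefore
$$m^+(F_n)\le\Delta^{-n}m^+(C^{-1}C\cap G^+).$$
Apply the Borel–Cantelli lemma to a sequence of compact sets exhausting $G$. For every $x$, the solution from $xy$ then escapes for $m^+$-almost every $y$.

Right translations preserve Haar null sets. By Fubini's theorem, almost every initial state escapes for the fixed inputs. A second application of Fubini's theorem, now over the inputs, finishes the proof. ∎

Next we compare $\Sigma_\mu$ with an ordinary random walk, built from the words of degree zero in $\widehat G$. The comparison of Green functions through quadratic forms goes back to Baldi, Lohoué and Peyrière [3].

**Proposition 7.** *Suppose that $|\det\alpha_*|=1$ and that $G$ does not have at most quadratic growth. Then $\Sigma_\mu$ is transient for every adapted $\mu$.*

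*Proof:* The action of $\widehat G$ preserves left Haar measure on $G$. On the real space $L^2(G)$ put
$$Pf=\int f\circ\gamma\,d\widehat\mu(\gamma),\qquad 
\mathcal E(f)=\langle f-Pf,f\rangle=\tfrac12\int\|f\circ\gamma-f\|^2\,d\widehat\mu(\gamma).$$
Let $\kappa$ be the average of $\widehat\mu$ and its image under inversion. The function $\gamma\mapsto\|f\circ\gamma-f\|$ is subadditive and invariant under inversion. Hence
$$\int\|f\circ\gamma-f\|^2\,d\kappa^{*j}(\gamma)\le2j^2\mathcal E(f).$$

By adaptedness, $\sum_{j\ge1}2^{-j}\kappa^{*j}$ has full support in $\widehat G$. Let $\nu$ be its normalized restriction to the open subgroup $G$. Then $\nu$ is symmetric and has full support. The operator $P_\nu f(x)=\int f(gx)\,d\nu(g)$ is a self-adjoint contraction, and
$$\langle f-P_\nu f,f\rangle\le c\,\mathcal E(f).\tag{3}$$

Let $C$ be compact. Theorem 4 gives
$$M:=\sum_{n\ge0}\langle P_\nu^n1_C,1_C\rangle\le\operatorname{vol}(C)\sum_{n\ge0}\nu^{*n}(CC^{-1})<\infty.$$
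For $0<s<1$, the Cauchy–Schwarz inequality for the positive operator $I-sP_\nu$ yields
$$\langle f,1_C\rangle^2\le\langle(I-sP_\nu)f,f\rangle\,\langle(I-sP_\nu)^{-1}1_C,1_C\rangle .$$
Letting $s\uparrow1$ and using (3), we get $\langle f,1_C\rangle^2\le cM\mathcal E(f)$ for all $f\in L^2(G)$.

Now take $f=(I-sP)^{-1}1_C$. Then
$$\langle f,1_C\rangle=(1-s)\|f\|^2+s\,\mathcal E(f)\ge s\,\mathcal E(f),$$
so $\langle f,1_C\rangle\le cM/s$. Letting $s\uparrow1$ again gives
$$\int_C\sum_{n\ge0}\mathbb P(X_n^x\in C)\,dx\le cM.$$
An exhaustion of $G$ by compact sets proves transience. ∎

The two remaining obstructions occur on groups that do carry recurrent random walks.

**Proposition 8.** *If $G=\mathbb R^2$ and $\alpha=\pm\begin{pmatrix}1&1\\0&1\end{pmatrix}$, then $\Sigma_\mu$ is transient for every adapted $\mu$.*

*Proof:* For $n\ge2$ and $|s|\le\pi$ we have
$$n-\Big|\sum_{k=0}^{n-1}e^{iks}\Big|\ge c\min(n,n^3s^2).\tag{4}$$
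Indeed, if $|s|\le\pi/n$, then $n^2-|\sum e^{iks}|^2=\sum_{j,k}(1-\cos((j-k)s))\ge cn^4s^2$. Otherwise $|\sum e^{iks}|\le1/\sin(\pi/2n)\le n/\sqrt2$.

The second coordinate of $b_1$ is not almost surely constant. If it were, the support of $\widehat\mu$ would generate a discrete cyclic subgroup of $\widehat G/(\mathbb R\times\{0\})$, contrary to adaptedness. So, writing $b_1-b_2=(p,q)$, there is $\delta>0$ with $\mathbb P(\delta\le|q|\le1/\delta)>0$.

Let $\phi$ be the characteristic function of $\mu$. For $|s|\le\pi\delta$, inequality (4) gives
$$\sum_{k<n}\big(1-|\phi(s,ks)|^2\big)=\mathbb E\sum_{k<n}\big(1-\cos(sp+ksq)\big)\ge c\min(n,n^3s^2).$$
The characteristic function of the first coordinate of $X_n^x$ has modulus $\prod_{k<n}|\phi(s,ks)|$. Since $|\phi|\le e^{-(1-|\phi|^2)/2}$, inequality (2) gives
$$\mathbb P(|X_n^x|\le R)=O\Big(\int_{|s|\le\pi\delta}e^{-c\min(n,n^3s^2)}ds\Big)=O(n^{-3/2}).$$
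The Borel–Cantelli lemma concludes the proof. ∎

On $SE(2)$ we obtain independent summands by exchanging adjacent factors at random. Diaconis and Hough [12] use such exchanges on nilpotent groups.

**Proposition 9.** *Let $G=SE(2)$ and $\alpha(g)=\sigma g\sigma^{-1}$, where $\sigma$ is an isometry of the plane without fixed points. Then $\Sigma_\mu$ is transient for every adapted $\mu$.*

*Proof:* The map $\sigma$ is a translation or a glide reflection. Choose the origin so that $\sigma^n(0)=nv$ for all $n\in\mathbb Z$, with $v\neq0$. Put
$$\psi_k=b_k\sigma,\qquad Y_n=\psi_1^{-1}\cdots\psi_n^{-1}(0).$$
Then $X_n^x=\psi_n\cdots\psi_1x\sigma^{-n}$. If $x$ is the motion $p\mapsto\rho_0p+w$, it follows that
$$|X_n^x(0)|=|Y_n+n\rho_0v-w|.\tag{5}$$
We claim that, for some $\delta>0$,
$$\big|\mathbb E\,e^{i\langle\xi,Y_n\rangle}\big|\le e^{-cn|\xi|^2}\qquad(|\xi|\le\delta,\ n\ge10).\tag{6}$$

The elements $A_j=\psi_{2j-1}^{-1}\psi_{2j}^{-1}$ of $SE(2)$ are independent and identically distributed. Let $\mathcal S$ be the support of their law, and write $\rho(A)$ for the linear part of $A$. Products of two elements of $\operatorname{supp}\widehat\mu$ generate all words of even length. These words are dense in the subgroup of $\widehat G$ of even degree, which maps onto $SE(2)$ by $gt^k\mapsto g\sigma^k$.

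This has two consequences. First, $\mathcal S$ contains two elements $A,A'$ that do not commute. Second, $\rho(B)^2$ is not constant on $\mathcal S$. For if it had a constant value $\omega$, the homomorphism $gt^k\mapsto\rho(g\sigma^k)^2\omega^{k/2}$ would be trivial in even degree, and it is not trivial on $G$. We can therefore choose $B\in\mathcal S$ with $\rho(AA'B)\ne\pm I$.

To a block $(B_1,\dots,B_5)$ of five motions, associate the vectors
$$w_1=B_2B_1(0)-B_1B_2(0),\qquad w_2=\rho(B_1B_2B_3)\big(B_5B_4(0)-B_4B_5(0)\big).$$
Call the block *good* if $|w_1|,|w_2|\le1/\delta$ and $\langle\xi,w_1\rangle^2+\langle\xi,w_2\rangle^2\ge\delta|\xi|^2$ for all $\xi$. The vectors of $(A,A',B,A,A')$ are linearly independent. So, for small $\delta$, the block $(A_1,\dots,A_5)$ is good with probability $p_*>0$.

The product defining $Y_n$ begins with $\lfloor n/10\rfloor$ independent blocks. In each block, exchange the first two factors according to a fair coin, and the last two according to another, all coins being independent. This does not change the law of $Y_n$. Nor does it change the linear part of an exchanged pair, because $SO(2)$ is abelian. Thus each exchange adds $\rho w_1$ or $\rho w_2$ to $Y_n$, where $\rho$ is the linear part of the product of the preceding blocks.

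Average first over the coins. Every block contributes a factor of modulus at most one. For $|\xi|\le\delta$, a good block contributes a factor of modulus
$$\big|\cos\tfrac12\langle\xi,\rho w_1\rangle\,\cos\tfrac12\langle\xi,\rho w_2\rangle\big|\le e^{-\delta|\xi|^2/8}.$$
The left side of (6) is therefore at most $(1-p_*+p_*e^{-\delta|\xi|^2/8})^{\lfloor n/10\rfloor}$, which proves the claim.

Finally, fix $w$ and let $\rho_0$ be uniform on $SO(2)$ and independent of the inputs. The characteristic function of $n\rho_0v$ is the Bessel function $J_0(n|v||\xi|)$, and $|J_0(s)|\le cs^{-1/2}$. By (2), (5) and (6),
$$\mathbb P(|X_n^x(0)|\le R)=O\Big(\int_0^\delta(ns)^{-1/2}e^{-cns^2}s\,ds\Big)=O(n^{-5/4}).$$
Hence the solution escapes almost surely, for every $w$ and almost every $\rho_0$. ∎

The four cases combine into the first half of the classification.

**Theorem 10.** *Let $G$ be a connected Lie group, and suppose that (A) or (B) fails. Then $\Sigma_\mu$ is transient for every adapted $\mu$. If $\mu$ is also spread out, the solution from every initial state escapes almost surely.*

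*Proof:* We may assume that $K$ is trivial. Suppose that $\mu$ is adapted and $\Sigma_\mu$ is not transient. Then no quotient system is transient, and we deduce (A) and (B).

By Proposition 6, $\mathfrak g^+=0$. Put $L=G/G^-$ and identify its Lie algebra with $\mathfrak g^0$. All eigenvalues on $\mathfrak g^0$ have modulus one, so $L$ has at most quadratic growth by Proposition 7. Let $K_L$ be the largest compact normal subgroup of $L$, with Lie algebra $\mathfrak k_L$. Then $L/K_L$ is one of the four groups in Theorem 4. By Propositions 8 and 9, $\alpha_*$ is semisimple on $\mathfrak g^0/\mathfrak k_L$.

Let $\mathcal D$ be the logarithm of the unipotent part of $\alpha_*$. It is a nilpotent derivation of $\mathfrak g$, it preserves every $\alpha_*$-invariant subspace, and $\mathcal D\mathfrak g^0\subset\mathfrak k_L$. The algebra $\mathfrak s=[\mathfrak k_L,\mathfrak k_L]$ is a compact semisimple ideal of $\mathfrak g^0$ with solvable quotient. Hence $\mathfrak g^0=\mathfrak s\oplus\mathfrak r$, where $\mathfrak r$ is a solvable ideal. Derivations of $\mathfrak s$ are semisimple, so $\mathcal D\mathfrak s=0$.

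The radical of $\mathfrak g$ is $\mathfrak r+\mathfrak g^-$, and every derivation maps the radical into the nilradical $\mathfrak n$. Thus $\mathcal D\mathfrak r\subset\mathfrak n\cap\mathfrak k_L$. By Proposition 5, $N/G^-$ is a closed, simply connected nilpotent subgroup of $L$. It therefore meets the compact group $K_L$ trivially, and $\mathfrak n\cap\mathfrak k_L=0$.

We have shown that $\mathcal D$ vanishes on $\mathfrak g^0$. Together with $\mathfrak g^+=0$, this gives (A). Then $G^0\cong L$ by Proposition 5, which gives (B).

For the last assertion, suppose that the law of $W_k$ has an absolutely continuous part of mass $p>0$. By (1), the singular part of the law of $X_{jk}^x$ has mass at most $(1-p)^j$. Transience and the Markov property bound the probability of not escaping from $x$ by $(1-p)^j$, for every $j$. ∎

## 4. Recurrence of $\Sigma_\mu$

Until Theorem 13, assume that $K$ is trivial, that (A) and (B) hold, and that $\mu$ is adapted, centered and of finite second moment. By Proposition 5, $G=G^-\rtimes G^0$. On each factor, $|\cdot|$ denotes the distance to $e$ for a left-invariant Riemannian metric.

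By Theorem 4, the quotient of $G^0$ by its largest compact normal subgroup acts transitively and properly by isometries on $\mathbb R^r$, for some $r\le2$. By (A), the induced automorphism is conjugation by a linear isometry, for a suitable inner product and origin. We obtain a continuous homomorphism
$$\iota:\widehat G\to\operatorname{Isom}(\mathbb R^r)$$
that is trivial on $G^-$ and satisfies $\iota(t)(0)=0$. The action of $G^0$ is proper and transitive, so the Švarc–Milnor lemma gives
$$|h|\le c\,(1+|\iota(h)(0)|),\qquad h\in G^0.\tag{7}$$

Put $\psi_k=\iota(b_kt)$. The following proposition is essentially classical; see Crépel [9] for the motion group. We include a proof by the method of Chung and Ornstein [6].

**Proposition 11.** *Almost surely, $|\psi_1\cdots\psi_n(0)|=o(n)$, and the identity is an accumulation point of $(\psi_n\cdots\psi_1)$.*

*Proof:* Let $\rho_k$ be the linear part of $\psi_k$. Let $O$ be the compact group generated by the support of the law of $\rho_1$. By adaptedness, $O$ contains the linear parts of all elements of $\iota(\widehat G)$.

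Suppose that $\mathbb E\rho_1^{\mathsf T}w=w$. By strict convexity of the norm, $O$ fixes $w$. Then $\gamma\mapsto\langle w,\iota(\gamma)(0)\rangle$ is a homomorphism on $\widehat G$ that vanishes at $t$, and its restriction to $G$ is $\alpha$-invariant. Since $\mu$ is centered, $\langle w,\mathbb E\psi_1(0)\rangle=0$. Thus $\mathbb E\psi_1(0)$ lies in the range of $I-\mathbb E\rho_1$, and some point $p_0$ satisfies $\mathbb E\psi_1(p_0)=p_0$.

Consequently
$$S_n:=\psi_1\cdots\psi_n(p_0)-p_0=\sum_{k=1}^n\rho_1\cdots\rho_{k-1}\big(\psi_k(p_0)-p_0\big)$$
is a martingale whose increments have a common finite second moment. The strong law for martingales gives the first assertion.

Let $\rho_0$ be uniform on $O$ and independent of the inputs. The increments of $\rho_0S_n$ are stationary martingale differences. They are ergodic by the random ergodic theorem [18], because the translations by $\rho_1$ leave only constants invariant in $L^2(O)$. The central limit theorem for square-integrable stationary ergodic martingale differences [4] shows that $\rho_0S_n/\sqrt n$ converges in law to a centered, possibly degenerate, Gaussian vector $\mathcal N$. Since $r\le2$, we have $\mathbb P(|\mathcal N|<s)\ge cs^2$ for $0<s\le1$.

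Put
$$\Gamma(C)=\sum_{n\ge0}\mathbb P(\psi_1\cdots\psi_n\in C),\qquad 
C_R=\{\psi\in\operatorname{Isom}(\mathbb R^r):|\psi(p_0)-p_0|\le R\}.$$
By Fatou's lemma,
$$\liminf_{R\to\infty}\frac{\Gamma(C_R)}{R^2}
=\liminf_{R\to\infty}\int_0^\infty\mathbb P\big(|S_{\lfloor sR^2\rfloor}|\le R\big)\,ds
\ge\int_0^\infty\mathbb P(|\mathcal N|<s^{-1/2})\,ds=\infty.$$
On the other hand, $C_R$ is covered by $O(R^2)$ left translates of $C_1$. Stopping at the first entrance shows that each translate has measure at most $\Gamma(C_1^{-1}C_1)\le\Gamma(C_2)$. Hence $\Gamma(C_2)=\infty$.

The products $\psi_n\cdots\psi_1$ and $\psi_1\cdots\psi_n$ have the same law. A random walk on a second countable locally compact group whose expected number of visits to some compact set is infinite accumulates almost surely at the identity [20, Chapter 3]. This gives the second assertion. ∎

We now turn to the stable factor. Extend the inputs to a two-sided sequence on $\Omega=G^{\mathbb Z}$, with shift $\theta$ such that $b_k\circ\theta=b_{k+1}$. Write $b_k=z_kh_k$ with $z_k\in G^-$ and $h_k\in G^0$, and put $\beta_k(z)=h_k\alpha(z)h_k^{-1}$. In the coordinates $X_n=Z_nH_n$, the system reads
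$$Z_n=z_n\beta_n(Z_{n-1}),\qquad H_n=h_n\alpha(H_{n-1}).\tag{8}$$
A single map $\beta_k$ may expand. Long compositions contract, however, so backward iteration applies (see [11]).

**Proposition 12.** *There is a measurable map $Z:\Omega\to G^-$ such that $Z\circ\theta=z_1\beta_1(Z)$ almost surely.*

*Proof:* Define $h^{(k)}\in G^0$ by $h^{(k)}t^k=(h_0t)(h_{-1}t)\cdots(h_{-k+1}t)$. Then
$$\iota(h^{(k)})(0)=\psi_0\psi_{-1}\cdots\psi_{-k+1}(0).$$
By Proposition 11 and (7), $|h^{(k)}|=o(k)$ almost surely.

The automorphism $\beta^{(k)}=\beta_0\cdots\beta_{-k+1}$ of $G^-$ has differential $\operatorname{Ad}(h^{(k)})\alpha_*^k$. We have $\|\operatorname{Ad}(h)\|\le e^{c(1+|h|)}$, and $\alpha_*^k$ decays exponentially on $\mathfrak g^-$. So the Lipschitz constants of the $\beta^{(k)}$ decay exponentially, almost surely.

If $b=zh$ is a product of $n$ elements of a fixed compact set, the multiplication rule of the semidirect product gives $|z|\le e^{cn}$. Hence $\log^+|z_0|$ is integrable, and $\log^+|z_{-k}|=o(k)$ almost surely. It follows that $\sum_k|\beta^{(k)}(z_{-k})|<\infty$. The infinite product
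$$Z=z_0\,\beta^{(1)}(z_{-1})\,\beta^{(2)}(z_{-2})\cdots$$
therefore converges, and it satisfies the stated identity. ∎

It remains to make the two coordinates in (8) return at the same times.

**Theorem 13.** *Let $G$ be a connected Lie group, suppose that (A) and (B) hold, and let $\mu$ be adapted with finite second moment. If $\mu$ is centered, then $\Sigma_\mu$ is recurrent. Otherwise the solution from every initial state escapes almost surely.*

*Consequently, a pair $(G,\alpha)$ admits an adapted law $\mu$ with $\Sigma_\mu$ recurrent if and only if (A) and (B) hold.*

*Proof:* If $\mu$ is not centered, then for some $\chi$ as in Definition 2 the sequence $\chi(X_n^x)$ is a real random walk with nonzero mean. So the solution escapes.

Suppose that $\mu$ is centered. We may assume that $K$ is trivial. The invertible map
$$(\omega,\psi)\mapsto(\theta\omega,\psi_1(\omega)\psi)$$
of $\Omega\times\operatorname{Isom}(\mathbb R^r)$ preserves the product of $\mathbb P$ with Haar measure. Let $V$ be a nonempty, relatively compact open set of isometries. By Proposition 11, almost every point of $\Omega\times V$ returns to this set infinitely often. The first return map preserves a finite measure.

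Apply the Poincaré recurrence theorem to the subsets $\{|Z|\le R\}\times V$, for $R\in\mathbb N$. For almost every $\omega$, there are then an $R$ and infinitely many $n$ such that
$$|Z(\theta^n\omega)|\le R\quad\text{and}\quad\psi_n\cdots\psi_1\in VV^{-1}.$$

By (8), the solution starting at $Z(\omega)$ is $Z(\theta^n\omega)H_n$, with $H_0=e$. Also $\iota(H_n)(0)=\psi_n\cdots\psi_1(0)$. By (7), this solution stays in a compact set along the times just found. For any $x\in G$, formula (1) gives
$$X_n^x=X_n^{Z(\omega)}\,\alpha^n\big(Z(\omega)^{-1}x\big),$$
and the last factor is bounded by Proposition 5. Thus $\Sigma_\mu$ is recurrent.

Any symmetric, absolutely continuous law with compact support is adapted and centered. Together with Theorem 10, this proves the final assertion. ∎

**Remark 14.** On $\mathbb R^n$, conditions (A) and (B) say that the spectral radius is at most one and that the eigenvalues of modulus one are semisimple, with total multiplicity at most two. Hyperbolic automorphisms of tori show why one must divide by $K$. A noncompact semisimple group never satisfies both conditions.

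When $\sigma$ is a translation, the automorphism in Proposition 9 is inner, so $\widehat G$ is isomorphic to the group obtained from $\alpha=\mathrm{id}$. The group $\widehat G$ alone therefore does not determine whether recurrence is possible.

## 5. Random chains and chain control sets

We return to the control system $\Sigma$ and fix a right-invariant Riemannian metric on $G$. A jump of length at most $\varepsilon$ is then a left multiplication by an element of the closed ball $B_\varepsilon$ about $e$.

**Definition 15.** A *random $\varepsilon$-chain* is a process
$$X_n=\eta_nf_{u_n}(X_{n-1}),$$
where all the variables $u_n,\eta_n$ are independent. The $u_n$ have a common law with support $U$, and the $\eta_n$ have a common absolutely continuous law with support $B_\varepsilon$.

This is the system $\Sigma_\mu$ for the law $\mu$ of $\eta_1f_{u_1}(e)$. That law is absolutely continuous and compactly supported, even when $\Sigma$ is not accessible.

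An *$\varepsilon$-orbit* is a sequence $y_0,\dots,y_n$, with $n\ge1$, such that $\operatorname{dist}(f_{u_i}(y_i),y_{i+1})\le\varepsilon$ for some $u_i\in U$. Let $D_\varepsilon$ be the closure of the set of endpoints of $\varepsilon$-orbits starting at $e$.

**Proposition 16.** *Suppose that (A) holds. Then every point is joined to $e$ by an $\varepsilon$-orbit, for every $\varepsilon>0$. Moreover, $E=\bigcap_{\varepsilon>0}D_\varepsilon$ is the chain control set containing $e$.*

*Proof:* Let $G^c$ be the preimage in $G$ of the central subgroup of $G/K$. It is closed and connected. By Proposition 5, it is exhausted by relatively compact $\alpha$-invariant open subsets. So $\alpha$ preserves its Haar measure, and the recurrent points of $\alpha$ are dense in $G^c$.

From a recurrent point, an $\varepsilon$-orbit reaches any point at distance less than $\varepsilon/2$: wait for a close return, then jump. By density and connectedness, every recurrent point of $G^c$ is joined to $e$.

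Any $x\in G$ can be written as $x=y\exp Y$, with $y\in G^c$ and $Y\in\mathfrak g^-$. The sequence $\alpha^n(y)$ is bounded and $\alpha^n(\exp Y)\to e$. Thus $\alpha^n(x)$ approaches $G^c$, and one can jump from it to a recurrent point. This proves the first assertion.

The set $E$ consists of the points reached from $e$ by $\delta$-orbits for every $\delta>0$. The maps $f_u$ have the common Lipschitz constant $\max_u\|\operatorname{Ad}(f_u(e))\alpha_*\|$. Hence, given $(\varepsilon,k)$, a $\delta$-orbit whose length is a multiple of $k$ yields an $(\varepsilon,k)$-chain once $\delta$ is small. Two points of $E$ are joined by a $\delta$-orbit through $e$, and its length can be adjusted by waiting at $e$. This gives property 2 of Definition 1.

Each $f_u$ maps $E$ into itself. For $y\in E$, take $(1/j)$-orbits from $e$ to $y$, and pass to a subsequence along which their last controls converge to some $u$. Their penultimate points converge to $f_u^{-1}(y)$, which therefore lies in $E$. This gives property 1. Finally, every $(\varepsilon,k)$-chain from $e$ gives an $\varepsilon$-orbit, so $E$ is maximal. ∎

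Once recurrence is known, the limit set is identified by a standard argument for random perturbations (compare [19, 21]).

**Theorem 17.** *Consider a random $\varepsilon$-chain of a linear system on a connected Lie group, with any initial state. If (A) and (B) hold and $\mu$ is centered, its set of accumulation points is almost surely $D_\varepsilon$. In particular, it contains the chain control set $E$. In every other case the chain escapes almost surely.*

*Proof:* The assertion on escape follows from Theorems 10 and 13. In the remaining case the chain almost surely has an accumulation point.

Suppose that an $\varepsilon$-orbit of length $k$ leads from $y$ into an open set $V'$. By the assumptions on the supports, $y$ has a neighborhood $V$ with $\inf_{z\in V}\mathbb P(X_k^z\in V')>0$. By the conditional Borel–Cantelli lemma, infinitely many visits to $V$ almost surely force infinitely many visits to $V'$.

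Apply this to all such pairs in a countable base. Almost surely, the accumulation set contains the endpoint of every $\varepsilon$-orbit starting in it. By Proposition 16 it contains $e$, and hence $D_\varepsilon$. Conversely, $D_\varepsilon$ is a closed neighborhood of $e$ that the chain cannot leave. The chain enters it, so all accumulation points lie in it. ∎

We finish with the systems of [5]. Here $G=\mathrm{Aff}(2,\mathbb R)=\mathbb R^+\times\mathbb R$, with product $(x,y)(z,w)=(xz,w+yz)$, and
$$f_u(x,y)=\big(h(u)x,\ a(x-1)+dy+g(u)x\big),$$
where $d\ne0$, $h(0)=1$ and $g(0)=0$.

**Proposition 18.** *A random $\varepsilon$-chain on $\mathrm{Aff}(2,\mathbb R)$ is recurrent if $|d|<1$ and $\int\log x\,d\mu(x,y)=0$. Otherwise it escapes almost surely from every initial state. If $|d|<1$ and $h\equiv1$, symmetric jumps give recurrence, and the limit sets $D_\varepsilon$ decrease, as $\varepsilon\downarrow0$, to*
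$$E=\bigcup_{x>0}\{x\}\times\Big(\frac{a(x-1)}{1-d}+xI\Big),\qquad 
I=\Big\{\sum_{k\ge0}d^kg(u_k):u_k\in U\Big\}.\tag{9}$$

*Proof:* The subgroup $K$ is trivial, and $\alpha_*$ has eigenvalues $1$ and $d$. If $|d|>1$, (A) fails. If $|d|=1$, then $G^0=G$ has exponential growth and (B) fails. If $|d|<1$, both hold, with $G^0\cong\mathbb R$. The continuous homomorphisms $G\to\mathbb R$ are the multiples of $\log x$, and they are $\alpha$-invariant. Theorem 17 gives everything except (9).

Let $|d|<1$ and $h\equiv1$. Put $a_0=a/(1-d)$ and $\zeta=(y-a_0(x-1))/x$. The control $u$, followed by the jump $(p,q)$, sends $\zeta$ to
$$\zeta'=\frac{d\zeta+g(u)+q+a_0(1-p)}{p}.$$
Since $dI+g(U)=I$, for small $\varepsilon$ we have
$$\operatorname{dist}(\zeta',I)\le(|d|+c\varepsilon)\operatorname{dist}(\zeta,I)+c\varepsilon.$$
At the identity, $\zeta=0\in I$. Hence $\operatorname{dist}(\zeta,I)=O(\varepsilon)$ on $D_\varepsilon$.

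Conversely, the line $\zeta=0$ consists of fixed points of $\alpha$, so it lies in every $D_\varepsilon$. From a point of this line, the controls alone approximate every point with the same $x$ and with $\zeta\in I$. Therefore $E=\{\zeta\in I\}$, which is (9). ∎

**Remark 19.** The fibers in (9) are the control sets $D_x$ of [5], for either sign of $d$. Thus $E$ is the chain control set found there, and a single random chain with symmetric jumps almost surely accumulates at every point of every $D_x$. For $d=-1$, where [5] obtains chain controllability on the whole group, every random chain escapes almost surely.
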